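# Interference Channels with Distributed States and Cribbing Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully connected two-user multiple-antenna Gaussian interference channel in which each encoder knows its own state noncausally and overhears the other encoder strictly causally. The states are additive, memoryless and jointly Gaussian. They may be arbitrarily correlated, and they may corrupt both receivers and both cribbing links. The noises at the four terminals are independent. We give an explicit polytope that approximates the capacity region to within a large but absolute constant number of bits per antenna, for all channel matrices and state covariances. For linear deterministic channels with states uniform on a subspace, the corresponding polytope is exactly the capacity region. The scheme uses lattice multicoding, and the encoders cooperate without decoding each other. The result shows that states and overhearing interact. Overhearing nothing but past states can double the generalized degrees of freedom. A state on the cribbing links can remove the whole cooperation gain in degrees of freedom, even though the sender knows it in advance.

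## I. Introduction

The Han–Kobayashi scheme [2] is optimal for injective deterministic interference channels [3], and it is within a constant gap of optimal for Gaussian ones [4]–[6]. Much less is known when the transmitters have information about their surroundings. A transmitter may know part of the external interference in advance, and it may overhear its neighbor.

Kolte, Özgür and Permuter [1] developed multicoding schemes to handle these two capabilities together. Their final result [1, Theorem 7] is the capacity region of an injective deterministic Z-interference channel in which one encoder both knows the state and cribs from the other. This leaves open the channel that their model stands for: a noisy channel with two cross links, two differently informed encoders, and cribbing in both directions.

Earlier work on Gaussian interference channels treats one capability at a time. For channels with states, [8]–[11] give achievable regions and capacity results in particular regimes. Constant-gap results with distributed states are known for a single receiver [12], [13], also with conferencing encoders [14]. For channels without states, Prabhakaran and Viswanath [15] approximated the sum capacity of the scalar channel with equally strong cribbing links. Cardone, Tuninetti and Knopp [16] approximated the capacity region of the symmetric scalar channel with one cribbing link. Wang and Tse [17] did so for scalar channels with out-of-band conferencing.

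Our first result, Theorem 1, approximates the whole capacity region with both capabilities present. It holds for arbitrary channel matrices and arbitrary jointly Gaussian additive states, provided that the noises at the four terminals are independent. The gap is an absolute constant times the number of antennas. We do not optimize the constant, and it is large. Our second result, Theorem 2, gives the exact capacity region of the linear deterministic counterpart [18], again for arbitrary matrices. Unlike [1], we do not cover nonlinear deterministic channels.

The states may also reach the antennas with which the encoders listen, and this produces two effects. First, an encoder that hears only the past of its neighbor's state can double the generalized degrees of freedom. Strictly causal state information was already known to help on multiple-access channels [19]. Second, a state on the cribbing links can cost an unbounded amount of rate, although it leaves the capacity of those links unchanged by Costa's theorem [7].

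Several ingredients come from earlier work. Coordination codewords that carry no designated part of a message are from [1]. Backward encoding is from distributed decode-forward [20]. Distributed state cancellation modulo a lattice is due to [12], and its layered form to [13]. The converse builds on the entropy cancellation of [3], [5], [15], and on the observation in [1], [13] that a state forces entropy into the interference.

The main new step concerns agreement between the encoders. Over a weak cribbing link with a strong state, the listener receives a great deal of useful information, but the sender cannot know exactly what was received. We therefore let the two encoders disagree. Their disagreement propagates through the whole transmission, but it has a bounded number of bits per symbol, and the receivers correct it as noise.

### Organization

Section II defines the models. Section III states and proves the Gaussian result and works out an example. Section IV treats linear deterministic channels, and Section V discusses the assumptions. The Appendix proves a covering lemma.

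## II. Model

We write $x^n=(x(1),\dots,x(n))$ and $\bar j=3-j$. Norms are Euclidean or operator norms, and logarithms are binary. The constants hidden in $O(\cdot)$ are absolute. For matrices with the same number of columns, let
$$\rho(G_1,\dots,G_s)=\tfrac12\log\det\Big(I+\sum_r G_r^{\mathsf T}G_r\Big).$$
This is the mutual information between a standard Gaussian vector $x$ and the vectors $G_rx$ observed in independent unit noises. It is therefore monotone and subadditive in the list of matrices.

### A. Gaussian Channel with States and Partial Cribbing

The outputs at receiver $k$ and at encoder $\bar j$ are
$$
\begin{aligned}
Y_k&=H_{k1}X_1+H_{k2}X_2+F_{k1}S_1+F_{k2}S_2+N_k,\\
Z_j&=E_jX_j+D_jS_j+N_j'.
\end{aligned}\tag{1}
$$
All inputs and outputs lie in $\mathbb R^m$, where $m\ge4$, and the matrices are arbitrary. The state $S=(S_1,S_2)$ is zero-mean Gaussian, of any finite dimension and any covariance. The four noises are standard Gaussian, independent of each other and of $S$. States and noises are i.i.d. in time. Any term in $Z_j$ that involves the listener's own input or state can be subtracted, so we omit such terms.

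The messages $M_1,M_2$ are uniform, and independent of each other, the states and the noises. The encoders and decoders have the form
$$X_j(i)=f_{j,i}(M_j,S_j^n,Z_{\bar j}^{i-1}),\qquad \hat M_k=g_k(Y_k^n),$$
with $\frac1n\sum_i\mathsf E\|X_j(i)\|^2\le m$. The capacity region $\mathcal C$ is defined as usual, for vanishing average error probability. Fewer antennas and other power constraints are covered by padding with zeros and rescaling.

We put $X=(X_1,X_2)$ and $H_k=[H_{k1}\ H_{k2}]$. For $v\in\mathbb R^{2m}$, the $j$th half of $v$ is $[v]_j$.

For each $k$, regress $(F_{k\bar k}S_{\bar k},D_{\bar k}S_{\bar k})$ on $S_k$ and whiten the error. This gives a standard Gaussian vector $\Theta_k$ of dimension at most $2m$. It is linear in $S$ and independent of $S_k$. The outputs $Y_k,Z_1,Z_2$ involve the states only through linear functions of $(S_k,\Theta_k)$.

### B. Linear Deterministic Channel

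This is channel (1) over a finite field $\mathbb F$, with no noise and no power constraint. The state $S$ is uniform on an arbitrary subspace. The same description of $\Theta_k$ applies with "uniform" in place of "standard Gaussian".

## III. Gaussian Interference Channels

### A. Result for the Gaussian Channel

A star marks the variables obtained when $X^*\sim\mathcal N(0,I_{2m})$ is independent of the states and noises. Define
$$A_k=\operatorname{Cov}(Y_k^*\mid X_k^*,S_k)^{-1/2},\qquad B_k=\operatorname{Cov}(Y_k^*\mid X_k^*,S_k,Z_{\bar k}^*)^{-1/2}.$$
These matrices have norm at most $1$. They describe how finely encoder $k$ knows its receiver's output before and after it overhears the current symbol.

Each user has a *coarse* layer and a *fine* layer. Let $\mathcal L=\{1\mathrm c,1\mathrm f,2\mathrm c,2\mathrm f\}$ and
$$\Gamma_{k\mathrm c}=B_kH_k,\qquad \Gamma_{k\mathrm f}=H_k.$$
Let $\Gamma_{\ell,j}$ be the block of $\Gamma_\ell$ that multiplies $X_j$. For $\mathcal I\subseteq\mathcal L$, the symbols $\Gamma_{\mathcal I}$ and $\Gamma_{\mathcal I,j}$ denote the corresponding lists, and $R(\mathcal I)=\sum_{\ell\in\mathcal I}R_\ell$.

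Let $\mathcal R$ be the set of pairs $(R_{1\mathrm c}+R_{1\mathrm f},\,R_{2\mathrm c}+R_{2\mathrm f})$ for which all $R_\ell\ge0$ and
$$R_{k\mathrm c}\le\rho(A_kH_{kk}),\qquad k=1,2,\tag{2}$$
$$R(\mathcal I)\le\rho(\Gamma_{\mathcal I}),\qquad \mathcal I\subseteq\mathcal L,\tag{3}$$
$$R(\mathcal I)\le\rho(E_j,\Gamma_{\mathcal I,j}),\qquad \mathcal I\subseteq\mathcal L\setminus\{\bar j\mathrm c\},\quad j=1,2.\tag{4}$$

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every channel of Section II-A, if $(R_1,R_2)$ belongs to one of the regions $\mathcal C$ and $\mathcal R$, then $\big((R_1-c_0m)^+,(R_2-c_0m)^+\big)$ belongs to the other.*

**Remark 1.** The states enter $\mathcal R$ only through the four matrices $A_1,A_2,B_1,B_2$.

### B. Outline of the Achievability Scheme

A binary example shows why the coarse layer uses two consecutive outputs. Let $X_j=(a_j,b_j,c_j)$, let $S_j=(s_j,s_j')$ consist of independent uniform bits, and let
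$$Y_1=(a_1,\ b_1+s_2,\ c_1+a_2+s_2'),\qquad Z_2=s_2,$$
with $Y_2,Z_1$ defined symmetrically. Encoder $j$ sends $a_j(i)=s_j'(i)+s_{\bar j}(i-1)$. The third output of receiver 1 is then $c_1(i)+s_1(i-1)$. Its second output at time $i$ plus its first output at time $i+1$ is $b_1(i)+s_1'(i+1)$. Encoder 1 can precancel both state terms, so each user gets two bits. Without $Z_1$ and $Z_2$, Theorem 2 below gives $R_1+R_2\le2$.

In general, each receiver reduces two linear functions of its outputs modulo lattices. Encoder $j$ plans, backward in time, a signal $u_j$ of its own and a signal $v_j$ that it would like the two encoders to send together. Modulo the lattices, the planned contribution equals its codewords at receiver $j$ and zero at the other receiver.

Further congruences tie $v_j(i+1)$ to what the other encoder overhears at time $i$. That encoder solves a noisy copy of these congruences and obtains $\hat v_j(i+1)$, which is in general far from $v_j(i+1)$. Because the congruences are linear, the difference has only $2^{O(m)}$ essentially different continuations at each step. An outer code absorbs them.

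### C. Proof of Theorem 1: Achievability

Fix $(R_\ell)$ satisfying (2)–(4). We write $a\approx b\pmod\Lambda$ if $a-b$ is within distance $\sqrt m/3$ of the lattice $\Lambda$. A matrix $G$ *covers* $\Lambda$ if for every $y$ there is an $x$ with $\|x\|\le\sqrt m/3$ and $Gx\approx y\pmod\Lambda$.

#### Codebook Generation

Let $L$ be a large number and put $\tau=\rho(LI_{2m})=m\log(1+L^2)$. We use eight lattices. A lattice of dimension $d$ and weight $w$ has covolume $2^w66^{-d}$.

| Lattice | Dimension | Weight |
|---|---|---|
| Message lattice $\Lambda_\ell$, $\ell\in\mathcal L$ | $m$ | $R_\ell$ |
| Link lattice $\Lambda_{j\mathrm z}$ | $3m$ | $\rho(E_j)$ |
| Coordination lattice $\Lambda_{j0}$ | $2m$ | $\tau-\rho(E_j)-R_{\bar j\mathrm c}$ |

Choose $L$ so that all weights are nonnegative and $L\ge\|H_j\|,\|\Phi_j\|$ for $j=1,2$. The matrices $\Phi_j$ appear in (12) and depend only on the channel.

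For each $j$, with $k=\bar j$, we need two covering properties.

- **(P)** The planning map
$$(u,v)\mapsto\big((\Gamma_{\ell,j}u+\Gamma_\ell v)_{\ell\in\mathcal L},\ (E_ju,0),\ Lv\big),\qquad u\in\mathbb R^m,\ v\in\mathbb R^{2m},$$
covers $\prod_\ell\Lambda_\ell\times\Lambda_{j\mathrm z}\times\Lambda_{j0}$.
- **(L)** The listening map $G_jv=\big(A_kH_kv,\ (0,Lv),\ Lv\big)$ covers $\Lambda^{(j)}=\Lambda_{k\mathrm c}\times\Lambda_{j\mathrm z}\times\Lambda_{j0}$.

We apply Lemma 3 of the Appendix. Its hypothesis is that each set of blocks of the map has $\rho$-value at least the sum of its weights.

For (P), consider a set made of message blocks $\mathcal I$, possibly the link block, and possibly the coordination block. Below, terms in square brackets are present when the link block is included.

- If the coordination block is absent, apply the chain rule first to $u$ and then to $v$. The $\rho$-value is at least $[\rho(E_j)]+\rho(\Gamma_{\mathcal I})$, which suffices by (3).
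- If it is present, apply the chain rule first to $v$. The $\rho$-value is at least $\tau+\rho([E_j],\Gamma_{\mathcal I,j})$. This suffices with or without the link block, because (4) gives
$$R(\mathcal I)-R_{k\mathrm c}\le R(\mathcal I\setminus\{k\mathrm c\})\le\rho(E_j,\Gamma_{\mathcal I,j})\le\rho(E_j)+\rho(\Gamma_{\mathcal I,j}).$$

For (L), the first block alone satisfies the hypothesis by (2). Every other nonempty set has $\rho$-value at least $\tau$, which is the sum of all three weights.

For independent random lattices, each of the four properties thus fails with probability at most $0.1$. Fix lattices for which all four hold.

The codebook of layer $\ell$ is a set of sequences $t_\ell^n\in(\mathbb R^m/\Lambda_\ell)^n$, which we select at the end of the proof.

#### Encoding

We use the channel $n+1$ times. Encoder $j$ splits its message and selects codewords $t_{j\mathrm c}^n$ and $t_{j\mathrm f}^n$. All solutions below are chosen by fixed measurable rules.

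*Planning.* For $u_j(i)\in\mathbb R^m$ and $v_j(i)\in\mathbb R^{2m}$, define the planned contributions to receiver $r$ and to the cribbing link:
$$T_{rj}=H_{rj}u_j+H_rv_j+F_{rj}S_j,\qquad Q_j=E_ju_j+D_jS_j.$$
Set $u_j(n+1)=0$ and $v_j(n+1)=0$. For $i=n,\dots,1$, encoder $j$ finds $(u_j(i),v_j(i))$ of norm at most $\sqrt m/3$ such that, for $r=1,2$,
$$T_{rj}(i)\approx\mathbf 1\{r=j\}\,t_{r\mathrm f}(i)\pmod{\Lambda_{r\mathrm f}},\tag{5}$$
$$B_rT_{rj}(i)+A_rT_{rj}(i+1)\approx\mathbf 1\{r=j\}\,t_{r\mathrm c}(i)\pmod{\Lambda_{r\mathrm c}},\tag{6}$$
$$\big(Q_j(i),\,Lv_j(i+1)\big)\approx0\pmod{\Lambda_{j\mathrm z}},\tag{7}$$
$$Lv_j(i)\approx0\pmod{\Lambda_{j0}}.\tag{8}$$
A solution exists by (P). The plan depends only on $M_j$ and $S_j^{n+1}$.

*Transmission.* Encoder $j$ sends
$$X_j(i)=u_j(i)+\big[v_j(i)+\hat v_{\bar j}(i)\big]_j.\tag{9}$$
The vector $\hat v_{\bar j}(i)$, defined next, has norm at most $\sqrt m/3$. Hence $\|X_j(i)\|^2\le m$ always.

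*Listening.* Let $k=\bar j$ and $J_j=H_{kj}u_j+F_{kj}S_j$, so that $T_{kj}=H_kv_j+J_j$. By (6)–(8), the vector $G_jv_j(i+1)+y_j(i)$ is within $\sqrt{m/3}$ of $\Lambda^{(j)}$, where
$$y_j(i)=\big(B_kH_kv_j(i)+B_kJ_j(i)+A_kJ_j(i+1),\ (Q_j(i),0),\ 0\big).$$
Encoder $k$ imitates this relation. It first computes
$$\tilde Z_j=Z_j-E_j[\hat v_j+v_k]_j=Q_j+N_j'+E_j[\delta_k-\delta_j]_j,\tag{10}$$
where $\delta_j=\hat v_j-v_j$ is the *disagreement*. With $J_j^*=H_{kj}X_j^*+F_{kj}S_j$, define matrices $\Pi_j,\Pi_j',\Pi_j''$ by
$$\mathsf E[A_kJ_j^*\mid S_k]=\Pi_jS_k,\qquad \mathsf E[B_kJ_j^*\mid S_k,Z_j^*]=\Pi_j'S_k+\Pi_j''Z_j^*.$$
Encoder $k$ starts from $\hat v_j(1)=0$. After time $i$ it forms
$$\hat y_j(i)=\big(B_kH_k\hat v_j(i)+\Pi_j'S_k(i)+\Pi_j''\tilde Z_j(i)+\Pi_jS_k(i+1),\ (\tilde Z_j(i),0),\ 0\big).$$
By (L), it can find $\hat v_j(i+1)$ of norm at most $\sqrt m/3$ with
$$G_j\hat v_j(i+1)+\hat y_j(i)\approx0\pmod{\Lambda^{(j)}}.\tag{11}$$
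This uses the cribbed signal strictly causally.

#### Decoding

Receiver $k$ forms
$$\hat t_{k\mathrm f}(i)=Y_k(i),\qquad \hat t_{k\mathrm c}(i)=B_kY_k(i)+A_kY_k(i+1).$$
In each of its layers it looks for the unique codeword with $\hat t_\ell^n\in t_\ell^n+\mathcal N_\ell$ modulo $\Lambda_\ell^n$. The sets $\mathcal N_\ell$ are given by the following lemma.

#### Probability of Error

Let $\nu(i)$ collect $\Theta_1,\Theta_2$ and the four noises at time $i$, so that $\mathsf E\|\nu(i)\|^2\le8m$. The event
$$\mathcal E=\Big\{\sum_{i=1}^{n+1}\|\nu(i)\|^2>9nm\Big\}$$
has vanishing probability.

**Lemma 1.** *For all large $n$ there are sets $\mathcal N_\ell\subset\mathbb R^{nm}$, not depending on the codewords, with the following properties. Each is a union of $2^{O(nm)}$ balls of radius $O(\sqrt{nm})$. Outside $\mathcal E$, we have $\hat t_\ell^n\in t_\ell^n+\mathcal N_\ell$ modulo $\Lambda_\ell^n$.*

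*Proof.* We first derive a recursion for $\delta=(\delta_1,\delta_2)$. Let $k=\bar j$ and consider the two estimation errors
$$A_kJ_j-\Pi_jS_k,\qquad B_kJ_j-\Pi_j'S_k-\Pi_j''(Q_j+N_j').$$
They are linear in $(u_j,S_k,\Theta_k,N_j')$. When $u_j$ is replaced by $X_j^*$, they are independent of $S_k$ and have covariance at most $I$, by the definitions of $A_k$ and $B_k$. Each is therefore a linear function of $(u_j,\Theta_k,N_j')$ of operator norm at most $1$. Together with (10), this gives
$$\hat y_j(i)-y_j(i)=\Phi_j\delta(i)+\eta_j(i),\qquad \|\eta_j(i)\|\le\sqrt m+2\|\nu(i)\|+\|\nu(i+1)\|,\tag{12}$$
where
$$\Phi_j\delta=\big(B_kH_k\delta_j+\Pi_j''E_j[\delta_k-\delta_j]_j,\ (E_j[\delta_k-\delta_j]_j,0),\ 0\big).$$
Subtracting the planned relation from (11), we obtain a point $\lambda_j(i)\in\Lambda^{(j)}$ with
$$\lambda_j(i)=G_j\delta_j(i+1)+\Phi_j\delta(i)+\eta_j(i)+e_j(i),\qquad\|e_j(i)\|\le\sqrt m.\tag{13}$$

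Next we discretize $\delta$. Let $\bar\delta_j(i+1)$ be the last block of $\lambda_j(i)$ divided by $L$. In that block, $\Phi_j\delta$ and $\eta_j$ vanish and $e_j$ has norm at most $2\sqrt m/3$. Let $-L\bar\delta_j(1)$ be the lattice point used in (8) at time $1$. Then
$$\|\delta(i)-\bar\delta(i)\|\le\sqrt m/L,\qquad 1\le i\le n+1.\tag{14}$$
Define the ellipsoid $\mathcal K_j=\{G_jv+e:\|(v,e)\|\le\sqrt m\}\subset\mathbb R^{6m}$ and the integers
$$s_i=4+\big\lceil(2\|\nu(i)\|+\|\nu(i+1)\|)/\sqrt m\big\rceil.$$
Since $\|\delta_j(i+1)\|\le\sqrt m$ and $L\ge\|\Phi_j\|$, equations (12)–(14) imply
$$\lambda_j(i)\in\Phi_j\bar\delta(i)+s_i\mathcal K_j.\tag{15}$$

We now count the solutions of (15). By (L), the set $\mathcal K_j$ contains a fundamental domain of $\Lambda^{(j)}$. The translates of this domain by the lattice points in (15) are disjoint, and they lie in a translate of $(s_i+1)\mathcal K_j$.

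The volume of $\mathcal K_j$ is at most $2^{\rho(G_j)+O(m)}$, and $\rho(G_j)\le m\log(1+3L^2)\le\tau+2m$. The covolume of $\Lambda^{(j)}$ is $2^\tau66^{-6m}$. Hence (15) has at most $(s_i+1)^{6m}2^{O(m)}$ solutions. This bound does not depend on $L$ or on the channel.

Outside $\mathcal E$, the Cauchy–Schwarz inequality gives $\sum_is_i\le20n$. There are at most $2^{20n}$ such sequences of positive integers, and each satisfies $\prod_i(s_i+1)\le21^n$. The number of possible values of $\bar\delta(1)$ is finite and independent of $n$. Applying the count successively for $i=1,\dots,n$ and $j=1,2$, we find that $\bar\delta^{n+1}$ belongs to a fixed list of $2^{O(nm)}$ sequences. The list does not depend on the codewords.

Finally, (9) gives
$$Y_r=T_{r1}+T_{r2}+H_r\big([\delta_2]_1,[\delta_1]_2\big)+N_r.$$
Add (5) over $j$, and likewise (6), and use (14) with $L\ge\|H_r\|$. Modulo $\Lambda_\ell$, the difference $\hat t_\ell(i)-t_\ell(i)$ is a fixed linear function of $(\bar\delta(i),\bar\delta(i+1))$ plus a vector of norm at most $3\sqrt m+\|\nu(i)\|+\|\nu(i+1)\|$. Outside $\mathcal E$, these vectors have total norm $O(\sqrt{nm})$. We take one ball for each sequence in the list. ∎

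By Lemma 1, the set $\mathcal N_\ell-\mathcal N_\ell$ has volume at most $2^{O(nm)}$. The torus $(\mathbb R^m/\Lambda_\ell)^n$ has volume $2^{nR_\ell}66^{-nm}$. Choose codewords greedily so that no difference of two of them lies in $\mathcal N_\ell-\mathcal N_\ell$ modulo $\Lambda_\ell^n$. This gives at least $\max\{1,2^{n(R_\ell-O(m))}\}$ codewords, and decoding is correct outside $\mathcal E$. ∎

### D. Proof of Theorem 1: Converse

We write $a\lesssim b$ for $a\le b+O(m)$, and put $h_0=\frac m2\log2\pi e$. Single-letter terms are bounded with the following form of the maximum entropy principle.

**Lemma 2.** *Let $\frac1n\sum_i\mathsf E\|\xi(i)\|^2\le b$, and let $\xi^*$ be standard Gaussian. If $U,V$ are matrices and $\operatorname{Cov}(U\xi^*\mid V\xi^*)$ is nonsingular, then*
$$\frac1n\sum_ih(U\xi(i)\mid V\xi(i))\le h(U\xi^*\mid V\xi^*)+b.$$

*Proof.* Let $\Sigma$ be that covariance, and let $\mathsf E[U\xi^*\mid V\xi^*]=KV\xi^*$. The matrix $\Sigma^{-1/2}(U-KV)$ has orthonormal rows. Thus $\zeta=\Sigma^{-1/2}(U-KV)\xi$ satisfies $\|\zeta\|\le\|\xi\|$. Now use
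$$h(U\xi\mid V\xi)\le\tfrac12\log\det\Sigma+h(\zeta),\qquad h(\zeta)\le\tfrac{\dim\zeta}2\log2\pi+\tfrac{\log e}2\mathsf E\|\zeta\|^2.\qquad∎$$

Let $(R_1,R_2)$ be achievable. Fix a code so long that the error terms in Fano's inequality are at most one bit per symbol. With fresh independent standard Gaussian noises $N_k''$, define
$$O_{k\mathrm f}=\Gamma_{k\mathrm f}X+N_k,\qquad O_{k\mathrm c}=\Gamma_{k\mathrm c}X+N_k'',\qquad \tilde Y_k=B_k(Y_k-N_k)+N_k''.$$
Given $S$, the variable $O_{k\mathrm f}$ is a shift of $Y_k$, and $O_{k\mathrm c}$ is a shift of $\tilde Y_k$. Put $W=(Z_1^n,Z_2^n)$ and $\Omega_1=(M_1,S_1^n)$. Note that $\Omega_1$ and $Z_2^{i-1}$ determine $X_1(i)$.

We apply Lemma 2 with $\xi$ consisting of $X$, $\Theta_1$ and all the noises, so that $b=O(m)$. Each application concerns an entropy that either is conditioned on $S(i)$, or is conditioned on $S_1(i)$ and involves the states only through $(S_1,\Theta_1)$. We subtract the terms linear in the conditioning state and drop that state from the conditioning. The lemma then says that *the time average of the entropy is $\lesssim$ its starred value*.

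Define the *deficiency* of the signal of user 2 by
$$\theta_1=\rho(E_2,H_{12})-\tfrac1nI(M_2;O_{1\mathrm f}^n,W\mid M_1,S^n),$$
and define $\theta_2$ symmetrically. These numbers will determine the fine rates.

*Step 1: cut bounds.* Given both messages and $S^n$, the chain rule in time shows that $(O_{\mathcal I}^n,W)$ has entropy $n(|\mathcal I|+2)h_0$. Given $W$ as well, $O_{\mathcal I}^n$ has entropy $n|\mathcal I|h_0$. Lemma 2 therefore yields
$$\tfrac1nI(M_1,M_2;O_{\mathcal I}^n\mid S^n)\lesssim\rho(\Gamma_{\mathcal I}),\tag{16}$$
$$\tfrac1nI(M_2;O_{\mathcal I}^n,W\mid M_1,S^n)\lesssim\rho(E_2,\Gamma_{\mathcal I,2}).\tag{17}$$
For (17), the single-letter term is $h(O_{\mathcal I},Z_1,Z_2\mid X_1,S)$. Taking $\mathcal I=\{1\mathrm f\}$ in (17) gives $\theta_1\gtrsim0$.

If $1\mathrm f\in\mathcal I$, we can instead split off the term that defines $\theta_1$. The remainder is bounded through $h(O_{\mathcal I\setminus\{1\mathrm f\}}\mid O_{1\mathrm f},Z_2,X_1,S)$, and is $\lesssim\rho(E_2,\Gamma_{\mathcal I,2})-\rho(E_2,H_{12})$. Hence
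$$\theta_1+\tfrac1nI(M_2;O_{\mathcal I}^n,W\mid M_1,S^n)\lesssim\rho(E_2,\Gamma_{\mathcal I,2}),\qquad 1\mathrm f\in\mathcal I.\tag{18}$$

*Step 2: the entropy of the interference.* We have
$$h(Y_1^n,W\mid\Omega_1)=h(Y_1^n,W\mid M_1,S^n)+I(S_2^n;Y_1^n,W\mid\Omega_1).$$
The first term equals $n\big(\rho(E_2,H_{12})-\theta_1+3h_0\big)$. Since $\Theta_1^n$ is a function of $S^n$ and is independent of $\Omega_1$, the second term satisfies
$$
\begin{aligned}
\tfrac1nI(S_2^n;Y_1^n,W\mid\Omega_1)
&\ge h(\Theta_1)-\tfrac1n\sum_ih\big(\Theta_1(i)\mid Y_1(i),Z_2(i),X_1(i),S_1(i)\big)\\
&\gtrsim I(\Theta_1;Y_1^*,Z_2^*\mid X_1^*,S_1)\\
&=h(Y_1^*,Z_2^*\mid X_1^*,S_1)-\rho(E_2,H_{12})-2h_0.
\end{aligned}
$$
Therefore
$$\tfrac1nh(Y_1^n,W\mid\Omega_1)\gtrsim h(Y_1^*,Z_2^*\mid X_1^*,S_1)+h_0-\theta_1.\tag{19}$$
Given $X_1(i)$ and $S_1(i)$, the variable $Z_1(i)$ is a shift of its noise. The chain rule in time and Lemma 2 give
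$$\tfrac1nh(W\mid Y_1^n,\Omega_1)\lesssim h_0+h(Z_2^*\mid Y_1^*,X_1^*,S_1),$$
$$\tfrac1nh(W\mid\Omega_1)\lesssim h_0+h(Z_2^*\mid X_1^*,S_1).$$
Subtracting each of these from (19), we obtain
$$\tfrac1nh(Y_1^n\mid\Omega_1)\gtrsim h(Y_1^*\mid X_1^*,S_1)-\theta_1,\tag{20}$$
$$\tfrac1nh(Y_1^n\mid W,\Omega_1)\gtrsim h_0-\log\det B_1-\theta_1.\tag{21}$$

*Step 3: two bounds on $R_1-\theta_1$.* By Fano's inequality, Lemma 2 and (20),
$$R_1\lesssim\tfrac1n\big[h(Y_1^n\mid S_1^n)-h(Y_1^n\mid\Omega_1)\big]\lesssim I(X_1^*;Y_1^*\mid S_1)+\theta_1=\rho(A_1H_{11})+\theta_1.\tag{22}$$
For the second bound, give $\tilde Y_1^n$ to the receiver:
$$
\begin{aligned}
I(M_1;Y_1^n\mid S_1^n)\le{}&I(M_1;\tilde Y_1^n\mid S_1^n)+h(Y_1^n\mid\tilde Y_1^n)\\
&-h(Y_1^n\mid W,\Omega_1)+I(Y_1^n;\tilde Y_1^n\mid W,\Omega_1).
\end{aligned}
$$
We bound the four terms in turn.

- The first is at most $I(M_1;O_{1\mathrm c}^n\mid S^n)$, because $M_1$ is independent of $S^n$.
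- The vector $B_1Y_1-\tilde Y_1=B_1N_1-N_1''$ has covariance at most $2I$. Thus $\frac1nh(Y_1^n\mid\tilde Y_1^n)\lesssim h_0-\log\det B_1$.
- The third is bounded by (21).
- The fourth is at most $h(\tilde Y_1^n\mid W,\Omega_1)-nh_0$. This is $O(nm)$ by Lemma 2, since $\operatorname{Cov}(\tilde Y_1^*\mid X_1^*,S_1,Z_2^*)\preceq2I$.

Consequently,
$$R_1\lesssim\tfrac1nI(M_1;O_{1\mathrm c}^n\mid S^n)+\theta_1.\tag{23}$$
All of these bounds also hold with the users exchanged.

*Step 4: the rate split.* Put $R_{k\mathrm f}=\min\{R_k,\theta_k^+\}$ and $R_{k\mathrm c}=R_k-R_{k\mathrm f}$. Then $R_{k\mathrm f}\lesssim\theta_k$ and $R_{k\mathrm c}\le(R_k-\theta_k)^+$. Thus (22) gives (2) up to $O(m)$.

For every $\mathcal J\subseteq\{k\mathrm c,k\mathrm f\}$, we have
$$R(\mathcal J)\lesssim\tfrac1nI(M_k;O_{\mathcal J}^n\mid S^n).\tag{24}$$
This follows from Fano's inequality if $k\mathrm f\in\mathcal J$, and from (23) if $\mathcal J=\{k\mathrm c\}$. Add (24) for the two users, and use the independence of the messages and (16). This gives (3) up to $O(m)$.

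For $\mathcal I\subseteq\{2\mathrm c,2\mathrm f,1\mathrm f\}$, the bound (24) gives
$$R(\mathcal I\setminus\{1\mathrm f\})\lesssim\tfrac1nI(M_2;O_{\mathcal I}^n,W\mid M_1,S^n).$$
Apply (17) if $1\mathrm f\notin\mathcal I$, and (18) otherwise. This gives (4) for $j=2$ up to $O(m)$, and the case $j=1$ is symmetric.

All the constraints thus hold with slack $c'm$ for an absolute constant $c'$. Their right sides are nonnegative and monotone in $\mathcal I$, so the rates $(R_\ell-c'm)^+$ satisfy them exactly. Since $\mathcal R$ is closed under lowering rates, the theorem follows. ∎

### E. Example: The Symmetric Scalar Channel

Let $S_1,S_2$ be independent standard Gaussian scalars. Consider the following channel, padded to $m=4$:
$$
\begin{aligned}
Y_k&=P^{1/2}X_k+P^{\alpha/2}X_{\bar k}+P^{\beta/2}S_{\bar k}+N_k,\\
Z_j&=P^{\kappa/2}X_j-P^{\gamma/2}S_j+N_j'.
\end{aligned}
$$
The exponents are nonnegative and $\alpha\ne1$. An exponent $0$ puts the corresponding term at the noise level. The generalized degrees of freedom $d$ are the limit, as $P\to\infty$, of the symmetric capacity divided by $\frac12\log P$.

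**Corollary 1.** *Let $\mu=\max(1,\alpha)$, $a=(1-\max(\alpha,\beta))^+$ and $\sigma=\max(\alpha+\gamma,\beta+\kappa)-\max(\kappa,\gamma)$. Then*
$$d=\min\Big\{\mu,\ \max(1,\kappa),\ \max(1-\sigma,\alpha,\kappa),\ a+\max(\alpha,\kappa),\ \tfrac12\big(a+\max(\mu,\kappa)\big)\Big\}.$$

*Proof.* On the active coordinate,
$$A_k^{-2}=1+P^\alpha+P^\beta,\qquad B_k^{-2}=1+\frac{P^\alpha+P^\beta+\big(P^{(\alpha+\gamma)/2}+P^{(\beta+\kappa)/2}\big)^2}{1+P^\kappa+P^\gamma}.$$
The second quantity is of order $P^\sigma$, and $\sigma\le\max(\alpha,\beta)$. By convexity we may use the same split $d=d_{\mathrm c}+d_{\mathrm f}$ for both users.

Constraint (2) becomes $d_{\mathrm c}\le a$. Both singular values of the $2\times2$ channel matrix are of order $P^{\mu/2}$, so (3) adds only $d\le\mu$. Constraint (4) adds
$$d\le\max(1,\kappa),\quad d\le\max(1-\sigma,\alpha,\kappa),\quad d_{\mathrm f}\le\max(\alpha,\kappa),\quad d+d_{\mathrm f}\le\max(\mu,\kappa).$$
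The best choice is $d_{\mathrm f}=(d-a)^+$, which gives the formula. ∎

For $\beta=\gamma=\kappa=0$, this is the W-curve of [4].

**Remark 2.** Take $\alpha=\frac13$, $\beta=\frac23$ and $\kappa=0$. Then $d=\frac13$ for $\gamma=0$, and $d=\frac23$ for $\gamma=\frac13$. Overhearing past states doubles $d$ and restores the value of the channel without states.

**Remark 3.** Take $\alpha=\kappa=\frac12$ and $\beta=0$. Then $d=\frac34$ for $\gamma=0$, and $d=\frac12$ for $\gamma\ge\frac12$. The latter is the value without cribbing. Dirty-paper coding preserves the capacity of each cribbing link, yet the whole gain in $d$ from those links is lost.

## IV. Extension: Linear Deterministic Channels

Consider the model of Section II-B, with rates measured in symbols of $\mathbb F$. Let $X^*$ be uniform and independent of $S$. Given $(X_k^*,S_k)$, the output $Y_k^*$ is uniform on a coset of a subspace. Let $A_k$ be an $m\times m$ matrix with that subspace as its kernel. Define $B_k$ in the same way, conditioning also on $Z_{\bar k}^*$. Let $\rho$ be the rank of the stacked matrices.

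**Theorem 2.** *With these definitions, the capacity region of every channel of Section II-B is the region $\mathcal R$ given by (2)–(4).*

*Achievability.* We first show that each layer loses at most $92$ symbols per channel use, whatever $m$ is. Round each $R_\ell$ down, and take $L=1$ and $\tau=2m$. The eight weights are then nonnegative integers. The inequalities checked for (P) and (L) remain valid, because ranks obey the same chain rule.

Replace a lattice of weight $w$ by the kernel of a uniformly random matrix $K$ with $(w-7)^+$ rows, and let $\approx$ mean exact congruence. For one of the four maps, with blocks $G_r$, covering follows if $x\mapsto(K_rG_rx)_r$ is onto.

This map fails to be onto only if $\sum_rz_rK_rG_r=0$ for some row vectors $z_r$, not all zero. If $\mathcal I$ is the set of indices with $z_r\ne0$, the sum is uniform on the row space of $G_{\mathcal I}$. By the union bound, the failure probability is at most
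$$\sum_{\mathcal I\ne\emptyset}|\mathbb F|^{-7|\mathcal I|}\le(1+2^{-7})^6-1<0.05.$$
We may therefore fix matrices for which all four maps are onto.

By the definitions of $A_k$ and $B_k$, with $k=\bar j$, the vector $A_kJ_j$ is a linear function of $S_k$, and $B_kJ_j$ is a linear function of $(S_k,Q_j)$. Use these functions to define $\Pi_j,\Pi_j',\Pi_j''$, and run the same encoders. Equation (13) becomes
$$G_j\delta_j(i+1)+\Phi_j\delta(i)\in\Lambda^{(j)}.$$
Modulo $\Lambda^{(j)}$, the map $G_j$ sends $\mathbb F^{2m}$ onto a space of dimension at least $2m-21$. Given $\delta(i)$, there are thus at most $|\mathbb F|^{42}$ values of $\delta(i+1)$.

The receivers' errors are linear functions of $\delta^{n+1}$, so they lie in sets $\mathcal N_\ell$ of size at most $|\mathbb F|^{42n+4m}$. The greedy construction achieves rate at least $\lfloor R_\ell\rfloor-7-84\ge R_\ell-92$.

Now treat $q$ consecutive channel uses as one use of a block-diagonal channel. Its region is $q\mathcal R$, and any code for it is a valid code for the original channel. The loss per original use is at most $92/q$ in each layer. Letting $q\to\infty$ proves achievability.

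*Converse.* We repeat Section III-D with discrete entropies, no noises and $h_0=0$. Lemma 2 holds with no additive term, because the uniform distribution maximizes $H(U\xi\mid V\xi)$. The quantity $h_0-\log\det B_1$ becomes $\dim\ker B_1$, and $I(X_1^*;Y_1^*\mid S_1)=\rho(A_1H_{11})$ still holds.

In Step 3 we now have $\tilde Y_1=B_1Y_1$. Hence $H(Y_1^n\mid\tilde Y_1^n)\le n\dim\ker B_1$. Moreover, $\tilde Y_1^n$ is a function of $(W,\Omega_1)$, so the fourth term is zero. Only the Fano terms remain as slack, and they vanish as $n\to\infty$. Since $\mathcal R$ is closed, $\mathcal C\subseteq\mathcal R$. ∎

## V. Discussion

The region separates two functions of a cribbing link. The link carries information chosen by the sender, which accounts for $E_j$ in (4). It also tells the listener what interference its own receiver has just suffered, which accounts for $B_k$. A state known to the sender leaves the first function intact, but it can improve or destroy the second. This explains Remarks 2 and 3. The delay of the link shows up in (2), where $A_k$ appears in place of $B_k$.

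The inner bound uses only the second moments of the i.i.d. states. The converse uses their Gaussian distribution in Step 2, and it uses the independence of the noises throughout. Our results therefore do not settle channels with non-Gaussian states or with arbitrarily correlated cribbing noise. They also leave open the two-sided version of the nonlinear deterministic model of [1].

## Appendix: Multivariate Lattice Covering Lemma

We use Siegel's mean value theorem [21]. For $d\ge2$, there is a probability distribution on the lattices $\Lambda\subset\mathbb R^d$ of covolume $V$ such that
$$\mathsf E\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda)=\frac1V\int g$$
for every nonnegative integrable $g$. Random lattices are drawn from this distribution. The proof below follows the second-moment argument of the leftover hash lemma [22].

**Lemma 3.** *Let $m\ge4$ and $s\le6$. Let $G$ have $d$ columns and consist of blocks $G_1,\dots,G_s$ with $d_r\ge m$ rows, where $d+\sum_rd_r\le12m$. Suppose that*
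$$\sum_{r\in\mathcal I}w_r\le\rho(G_{\mathcal I})\qquad\text{for all }\mathcal I\subseteq\{1,\dots,s\}.$$
*Let $\Lambda_r\subset\mathbb R^{d_r}$ be independent random lattices of covolume $2^{w_r}66^{-d_r}$. Then $G$ covers $\Lambda=\prod_r\Lambda_r$ with probability at least $0.9$.*

*Proof.* Scale the lattices by $66$, so that their covolumes are $2^{w_r}$. It suffices to show that every point of the torus has the form $Gx+e$ modulo $\Lambda$, with $\|(x,e)\|\le22\sqrt m$.

Let $(x,e)$ be standard Gaussian. Let $p$ be the density of $Gx+e$ modulo $\Lambda$ with respect to the uniform probability measure $\omega$. Unfolding the torus gives
$$\int p^2\,d\omega=2^{\sum_rw_r}\sum_{\lambda\in\Lambda}g(\lambda),$$
where $g$ is the density of $\mathcal N\big(0,2(I+GG^{\mathsf T})\big)$.

Group the points $\lambda$ by the set $\mathcal I=\{r:\lambda_r=0\}$, and apply Siegel's theorem in each of the other blocks. With $g_{\mathcal I}$ denoting the marginal density of the blocks in $\mathcal I$, we obtain
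$$\mathsf E\int p^2\,d\omega=\sum_{\mathcal I}2^{\sum_{r\in\mathcal I}w_r}g_{\mathcal I}(0)\le\sum_{\mathcal I}\prod_{r\in\mathcal I}(4\pi)^{-d_r/2}\le\big(1+(4\pi)^{-2}\big)^6<1.04.$$
Since $\int p^2d\omega\ge1$, Markov's inequality gives $\int p^2d\omega\le1.5$ with probability at least $0.92$. Assume that this holds.

Let $\mathcal D$ be the image in the torus of the ball $\|(x,e)\|\le11\sqrt m$. This ball has Gaussian probability at least $1-12/121>0.9$. By the Cauchy–Schwarz inequality, $\omega(\mathcal D)\ge0.81/1.5>\frac12$. Hence $\mathcal D$ meets $y-\mathcal D$ for every $y$, so $\mathcal D+\mathcal D$ is the whole torus. ∎
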